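# Termination Suffices for Learning Length-Bounded, Head-Bounded Logic Programs from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear, linearly-covering and linearly-moded programs owe their learnability from positive facts to conditions that limit in advance how far terms can grow during a computation. This paper shows that termination can take the place of such limits.

Fix a finite moded signature, a number $m>0$ and a computable nondecreasing function $g$ with $g(n)\ge n$. Consider well-moded programs with at most $m$ clauses, in which the size of each clause is at most $g$ of the size of the input part of its head. Suppose that exhaustive Prolog search, or tabled evaluation, terminates on every ground query to the target predicate. The learner is given no resource bound and no proof of termination. The following results are proved.

- The least models of these programs are identifiable from positive data with mind change bound $\omega^m$, by a learner that converges to a decision procedure. The bound is in general optimal.
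- In the presence of a suitable fixed background program, computable learners with counters in Cantor normal form need $\omega^m$ even from positive and negative data. For the size-restricted classes, $\omega\times m$ was known to suffice.
- Without termination, least models need not be learnable. The set of atoms that do not finitely fail is still identifiable with bound $\omega^m$, using co-r.e. conjectures.

For a suitable signature and large enough $m$ and $g$, the terminating class is contained in no uniformly decidable family. The upper bounds come from a general condition that extends effective bounded finite thickness.

**Keywords:** Inductive Inference, Positive Data, Mind Change Complexity, Logic Programs, Termination.

## 1 Motivation and Introduction

Inductive logic programming seeks algorithms that recover a logic program from facts about the relation it defines. Its theory begins with Plotkin [Plo71] and Shapiro [Sha81]. One of its lasting questions is which classes of programs can be learned when only true facts are available. Gold's theorem [Gol67] excludes every class that defines all finite relations and an infinite one. The usual first step is therefore to bound the *length* of a program, that is, its number of clauses.

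The second step has been to control the size of terms. Shinohara [Shi91] proved learnability for length-bounded *linear* programs, in which no body atom is larger than the head. Arimura and Shinohara [AS94] admitted local variables through *linearly-covering* programs. Krishna Rao [KR00] reached the standard sorting programs through *linearly-moded* programs. Martin and Sharma [MS99] gave a more general framework in which local variables are controlled by nonlocal ones. Later, Krishna Rao [KR05] introduced *recursion bounded* programs, which allow nonlinear outputs and include factorial and exponentiation.

Jain and Sharma [JS02] measured the cost of such learning with the ordinal counters of Freivalds and Smith [FS93]. Here a learner starts with an ordinal and must lower it whenever it changes its conjecture. They showed that an effective form of Shinohara's *bounded finite thickness* gives, for $m$ clauses, the bound $\omega^m$ from positive data and the bound $\omega\times m$ from positive and negative data. Like Shinohara's theorem, theirs presuppose a uniformly decidable family of languages.

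This line of work leaves open whether the growth of terms has to be controlled in advance at all. We show that it does not.

The *call* of an atom is its predicate together with its input arguments. Given a computable function $g$, say that a clause is *head-bounded* if its size is at most $g$ of the size of the call of its head. This condition concerns only the text of a single clause. It allows arbitrarily large heads, local variables and any pattern of recursion. Our results, for well-moded programs over a finite signature, are as follows.

- (a) The least models of terminating programs with at most $m$ head-bounded clauses are identifiable from positive data with bound $\omega^m$ (Theorem 13). An arbitrary fixed well-moded background program may be added. The final conjecture is a decision procedure. If the targets range over an r.e. family of terminating programs, such as those provably terminating in a fixed sound theory, it can be a terminating program with at most $m$ clauses.
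- (b) Under tabled evaluation, the output arguments of body atoms may be arbitrarily large as well, provided that $m$ counts atoms (Theorem 14). The classes in (a) and (b) cover the linear and linearly-moded classes of [JS02] (Proposition 16). For suitable parameters they lie in no uniformly decidable family (Proposition 17).
- (c) With no termination assumption, two other semantics of programs with at most $m$ head-bounded clauses are identifiable with bound $\omega^m$, using co-r.e. conjectures. They are the complement of the finite failure set and, in the absence of local variables, the greatest fixed point (Theorem 15).
- (d) For suitable signatures the bounds in (a) and (b) are optimal (Theorem 18). With a particular background program they remain optimal when negative data are supplied, for computable learners with counters in Cantor normal form (Theorem 19). With no background program, negative data lower the exponent by at most a constant, if $g$ is large enough (Corollary 20).

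Section 5.3 shows that none of the length bound, the size condition and termination can be omitted from (a).

The idea is that a failed computation tells the learner where to look. Suppose that an incomplete program fails on a positive example. It has then made finitely many calls, and any correct extension must add a clause matching one of them. Only finitely many head-bounded clauses do so. The difficulty is that some of the resulting candidates diverge, so they are never refuted and cannot be recognized. The learner copes by testing the candidates against one another and running the survivors in parallel. Divergent candidates are also the reason why negative data cease to help.

Several ingredients are borrowed. A search tree of depth $m$ with ordinal weights is used in [JS97, JS02]. Locating a missing clause from a finite failure goes back to Shapiro [Sha83]. Running finitely many programs in parallel is the amalgamation technique of function learning [CS83]. Learning with co-r.e. conjectures was studied by Gao and Stephan [GS12].

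Section 2 fixes the learning model. Section 3 proves the general upper bounds, and Section 4 applies them to logic programs. Section 5 contains the lower bounds.

## 2 Ordinal Mind Change Identification

We write $N$ for the natural numbers and $\Lambda$ for the empty sequence. The symbols $\varphi_e$, $W_e$ and $\langle\cdot,\cdot\rangle$ have their usual meaning [Rog67]. A *language* is a subset of a set $U$, which comes with a fixed computable enumeration.

**Definition 1** [Gol67] A *text* for $L$ is an infinite sequence $T$ over $L\cup\{\#\}$ in which every element of $L$ occurs. An *informant* for $L$ lists all elements of $U$, each labelled by whether it belongs to $L$. The *canonical* informant follows the fixed enumeration of $U$. The first $n$ entries of $T$ form $T[n]$, and $\mathrm{content}(T)$ is the set of elements of $U$ occurring in $T$.

**Definition 2** A *learner* is a computable map $\mathbf M$ from finite data sequences to conjectures or the symbol "?". Once it has made a conjecture, it never returns to "?". It *identifies* $L$ from texts (informants) if on every text (informant) for $L$ it converges to a conjecture for $L$.

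Unless stated otherwise, a conjecture is an index of an r.e. set. Decision procedures and logic programs can be converted to such indices. A *co-r.e. conjecture* for $L$ is an index of $U-L$.

**Definition 3** [FS93] A learner $\mathbf M$ has *mind change bound* $\alpha$ if there is a computable map $\mathbf F$ from finite data sequences to ordinals such that:

- (a) $\mathbf F(\Lambda)=\alpha$;
- (b) $\mathbf F$ never increases as data are added;
- (c) $\mathbf F$ decreases whenever $\mathbf M$ replaces one conjecture by another.

$\mathbf{TxtEx}_\alpha$ and $\mathbf{InfEx}_\alpha$ consist of the classes identified with bound $\alpha$ from texts and from informants, respectively.

All our ordinals are below $\omega^\omega$ and are written in Cantor normal form. We identify $\omega^{m-1}b_1+\dots+\omega b_{m-1}+b_m$ with $(b_1,\dots,b_m)\in N^m$, so that the order is lexicographic. Note that $\mathbf{TxtEx}_\alpha\subseteq\mathbf{InfEx}_\alpha$, since negative data can be replaced by $\#$.

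We shall use the following classical obstruction.

**Theorem 4** [Gol67, Ang80] *A class containing an infinite strictly ascending chain of languages and the union of that chain is not identifiable from texts, even by a noncomputable learner.*

## 3 A condition for learnability with mind change bound

**Definition 5** A *framework* is a triple $\langle U,R,\mathbf{Lang}\rangle$. Here $R$ is an r.e. set of *rules*, whose finite subsets are called *systems*. The map $\mathbf{Lang}$ assigns a language to each system and is monotonic: $\Delta\subseteq\Gamma$ implies $\mathbf{Lang}(\Delta)\subseteq\mathbf{Lang}(\Gamma)$.

Unlike [Shi91, JS02], we do not assume that these languages are decidable. Fix a framework and a number $m>0$.

**Definition 6** An *$m$-evaluator* is an oracle algorithm $E$ that takes an input $x\in U$ and accesses a system $\Gamma$ only by questions "is $r\in\Gamma$?", with $r\in R$. If $\mathrm{card}(\Gamma)\le m$ and $E^\Gamma(x)$ halts, its output must be $1$ when $x\in\mathbf{Lang}(\Gamma)$ and $0$ otherwise. We then say that $\Gamma$ *accepts* or *rejects* $x$, respectively.

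A system $\Gamma$ is *terminating* if $E^\Delta$ is total for every $\Delta\subseteq\Gamma$.

When $\Delta$ rejects $x$, let $Q(\Delta,x)$ be the finite set of rules outside $\Delta$ about which that computation asks.

Given $E$ and a text $T$, we define finite sets $S_n$ of systems. Let $S_0=\{\emptyset\}$. To obtain $S_{n+1}$, look for $\Delta\in S_n$ and $x\in\mathrm{content}(T[n+1])$ such that $\Delta$ rejects $x$ within $n+1$ steps.

- If there is no such pair, let $S_{n+1}=S_n$.
- Otherwise take the least pair and remove $\Delta$. If $\mathrm{card}(\Delta)<m$, also insert $\Delta\cup\{r\}$ for every $r\in Q(\Delta,x)$.

The second case is called a *replacement*. Clearly $S_n$ is computable from $T[n]$.

**Lemma 7**

- *(a) If $\mathrm{card}(\Gamma)\le m$ and $\mathrm{content}(T)\subseteq\mathbf{Lang}(\Gamma)$, then every $S_n$ contains a subset of $\Gamma$.*
- *(b) The sets $S_n$ converge to a set $S_\infty$, no member of which rejects an element of $\mathrm{content}(T)$.*
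- *(c) Suppose that, on every text, a learner makes no mind change before the first replacement. Suppose also that, after a replacement producing $S$, it makes at most $2\,\mathrm{card}(S)$ mind changes until the next replacement, not counting changes at the replacements themselves. Then it has mind change bound $\omega^m$.*

PROOF. (a) This holds for $S_0$. Suppose that $\Delta\subseteq\Gamma$ is removed because it rejects $x$. If $\Gamma\cap Q(\Delta,x)=\emptyset$, then $\Gamma$ and $\Delta$ answer all questions of that computation alike. So $\Gamma$ rejects $x$, contrary to $x\in\mathbf{Lang}(\Gamma)$. Hence there is $r\in\Gamma\cap Q(\Delta,x)$. Then $\mathrm{card}(\Delta)<m$, and the subset $\Delta\cup\{r\}$ of $\Gamma$ is inserted.

(b) Let $w(S)$ be the sum, in nonincreasing order, of the ordinals $\omega^{m-\mathrm{card}(\Delta)}$ over all $\Delta\in S$ with $\mathrm{card}(\Delta)<m$. Put $\rho(S)=w(S)+2\,\mathrm{card}(S)^2$. We claim that a replacement leading from $S$ to $S'$ satisfies
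$$\rho(S')+2\,\mathrm{card}(S')<\rho(S).\tag{1}$$
If the removed system has fewer than $m$ rules, then $w(S')<w(S)$. Both ordinals are multiples of $\omega$, so (1) follows. Otherwise $w$ is unchanged and the cardinality falls from some $k$ to $k-1$. Then (1) holds because $2(k-1)^2+2(k-1)<2k^2$.

Thus there are finitely many replacements. If a member of $S_\infty$ rejected an element of $\mathrm{content}(T)$, a further replacement would occur.

(c) Before the first replacement, let $\mathbf F(T[n])=\omega^m$. From then on, let
$$\mathbf F(T[n])=\rho(S_n)+\bigl(2\,\mathrm{card}(S_n)-d\bigr),$$
where $d$ counts the mind changes after the latest replacement. These values are below $\omega^m$, because all members of $S_n$ are now nonempty. By (1), $\mathbf F$ falls at every later replacement. It also falls at every other mind change. ∎

### 3.1 Learning terminating systems

**Theorem 8** *Let $E$ be an $m$-evaluator.*

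- *(a) There is a learner with mind change bound $\omega^m$ that, for every terminating $\Gamma$ with $\mathrm{card}(\Gamma)\le m$, converges on every text for $\mathbf{Lang}(\Gamma)$ to a total decision procedure for that language.*
- *(b) Let $\mathcal C$ be an r.e. family of terminating systems of cardinality at most $m$. There is a learner with the same bound that, for every $\Gamma\in\mathcal C$, converges on every text for $\mathbf{Lang}(\Gamma)$ to a system $\Delta$ with $\mathbf{Lang}(\Delta)=\mathbf{Lang}(\Gamma)$. Moreover, $\Delta$ is a subset of a member of $\mathcal C$.*

PROOF. (a) Call $\Delta\in S_n$ *suspect* at step $n$ if there are $\Delta'\in S_n$ and an $x$ among the first $n$ elements of $U$ such that $\Delta$ accepts $x$ and $\Delta'$ rejects $x$, both within $n$ steps. Let $G_n$ consist of the members of $S_n$ that are not suspect. On $T[n]$ the learner conjectures the following procedure, whose index depends only on $G_n$:

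> On input $x$, run $E^\Delta(x)$ for all $\Delta\in G_n$ in parallel, and return the first output obtained.

Before the first replacement $G_n=\{\emptyset\}$, since no system both accepts and rejects an input. Between replacements $G_n$ can only shrink. Lemma 7(c) therefore gives the bound $\omega^m$, and $G_n$ converges to a set $G_\infty$.

Let $T$ be a text for $L=\mathbf{Lang}(\Gamma)$, with $\Gamma$ as in the statement. By Lemma 7(a), some $\Delta_0\in S_\infty$ is a subset of $\Gamma$. Then $E^{\Delta_0}$ is total. It accepts only elements of $L$, by monotonicity. It rejects no element of $L$, by Lemma 7(b). So $E^{\Delta_0}$ decides $L$.

No member of $S_\infty$ rejects anything accepted by $\Delta_0$, and hence $\Delta_0\in G_\infty$. The final conjecture is therefore total.

Now let $\Delta\in G_\infty$. It rejects no element of $L$. It also accepts no $x\notin L$, since $\Delta_0$ rejects such an $x$ and would eventually make $\Delta$ suspect. Thus every output of $E^\Delta$ agrees with $L$, and the final conjecture decides $L$.

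(b) Call $\Delta$ *certified* at step $n$ if it is a subset of a system enumerated into $\mathcal C$ within $n$ steps. Before the first replacement, conjecture $\emptyset$. Afterwards, conjecture the least certified member of $G_n$, and repeat the previous conjecture if there is none.

Between replacements, each member of $S_n$ becomes suspect at most once and certified at most once. So Lemma 7(c) applies.

If no replacement occurs, then $\Delta_0=\emptyset$ and the conjecture is correct. Otherwise, since $\Delta_0$ is eventually certified, the final conjecture is a certified $\Delta\in G_\infty$. Then $E^\Delta$ is total and agrees with $L$, so $\mathbf{Lang}(\Delta)=L$. ∎

The theorem of [JS02] on positive data is a special case. A framework has *effective $m$-bounded finite thickness* if, for each finite $X\subseteq U$, the inclusion-minimal systems $\Gamma$ with $X\subseteq\mathbf{Lang}(\Gamma)$ and $\mathrm{card}(\Gamma)\le m$ form a finite list computable from $X$.

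**Corollary 9** [JS02] *In such a framework, the languages of systems of cardinality at most $m$ are identifiable from texts with bound $\omega^m$, using these systems as conjectures.*

PROOF. On input $x$, let $E$ compute the list for $\{x\}$ and accept exactly when $\Gamma$ includes one of its members. This evaluator always halts. Apply Theorem 8(b) to the family of all systems of cardinality at most $m$. ∎

### 3.2 Learning without termination

**Theorem 10** *Let $E$ be an $m$-evaluator under which every $\Gamma$ with $\mathrm{card}(\Gamma)\le m$ rejects every $x\notin\mathbf{Lang}(\Gamma)$. Then $\{\mathbf{Lang}(\Gamma)\mid\mathrm{card}(\Gamma)\le m\}$ is identifiable from texts with bound $\omega^m$, using co-r.e. conjectures.*

PROOF. Conjecture $\bigcap_{\Delta\in S_n}\mathbf{Lang}(\Delta)$. Its complement is the r.e. set of inputs rejected by some member of $S_n$. Lemma 7(c) gives the bound.

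On a text for $L=\mathbf{Lang}(\Gamma)$, every $\Delta\in S_\infty$ satisfies $L\subseteq\mathbf{Lang}(\Delta)$, by Lemma 7(b) and the assumption on $E$. Some $\Delta\in S_\infty$ satisfies $\mathbf{Lang}(\Delta)\subseteq L$, by Lemma 7(a). So the final intersection is $L$. ∎

## 4 Classes of logic programs

For the basic notions of logic programming, see [Llo87]. Fix finite sets $\Pi$ of predicate symbols and $\Sigma$ of function symbols, with at least one constant. Every argument position of a predicate is declared as input or output. We write atoms as $q(\mathbf s;\mathbf t)$, with inputs $\mathbf s$ and outputs $\mathbf t$, and omit the semicolon when there are no outputs.

The *call* of $q(\mathbf s;\mathbf t)$ is the expression $q(\mathbf s)$. Calls and atoms are treated as different kinds of objects. The size $|X|$ of an expression counts its occurrences of variables, function symbols and predicate symbols. Expressions that differ only in the names of their variables are identified.

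Consider a clause $A_0\leftarrow A_1,\dots,A_k$, where $A_j=p_j(\mathbf s_j;\mathbf t_j)$. It is *well-moded* if:

- for $1\le j\le k$, the variables of $\mathbf s_j$ occur in $\mathbf s_0,\mathbf t_1,\dots,\mathbf t_{j-1}$;
- the variables of $\mathbf t_0$ occur in $\mathbf s_0,\mathbf t_1,\dots,\mathbf t_k$.

When all positions are inputs, this says that the clause has no local variables. Programs are finite sets of well-moded clauses, unless stated otherwise.

Fix a target predicate $p$, and let $U$ be the set of its ground atoms. We write $M(P)$ for the least Herbrand model of $P$, and put $M_p(P)=M(P)\cap U$.

**Definition 11** An *interpreter* is an algorithm that takes a ground atom $A$ and accesses a program $P$ only through requests. A request names a ground call $c$, and returns those clauses of $P$ for which $c$ is an instance of the call of the head. Two conditions are imposed.

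- (a) If the interpreter halts, it reports correctly whether $A\in M(P)$.
- (b) If it halts on $A$ for $P$, it halts on $A$ for every subset of $P$.

A program *terminates* under the interpreter if the interpreter halts on every $A\in U$.

Nothing is required of queries to auxiliary predicates. The two principal interpreters are the following.

*Prolog.* Build the whole SLD-tree of $A$ with leftmost selection. If the tree is finite, report whether it contains a success. For a well-moded program and a ground query, every selected atom has ground inputs [AM94], so requests suffice. Condition (a) is the soundness and completeness of SLD-resolution. Condition (b) holds because a subprogram yields a subtree. In particular, all well-moded left terminating programs, in the sense of Apt and Pedreschi [AP93], terminate under this interpreter.

*Tabling.* We use a simple form of the method of Tamaki and Sato [TS86]. A clause $A_0\leftarrow A_1,\dots,A_k$ has $k+1$ *stages*
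$$(c_0;\ A_1,\dots,A_j;\ X),\qquad 0\le j\le k.$$
Here $c_0$ is the call of $A_0$. The component $X$ is the call of $A_{j+1}$ if $j<k$, and is the atom $A_0$ if $j=k$.

The interpreter keeps a finite table $Y$ of ground calls and ground atoms, which initially holds only the call of $A$. In each round it adds $X\theta$ for every stage and every ground substitution $\theta$ with $c_0\theta,A_1\theta,\dots,A_j\theta\in Y$. By well-modedness, a round adds finitely many entries. When a round adds nothing, the interpreter reports whether $A\in Y$.

Every atom placed in $Y$ belongs to $M(P)$. Conversely, the final table contains every atom of $M(P)$ whose call it contains. This follows by induction on the height of a proof, passing through the clause body from left to right. So (a) holds. Condition (b) holds because the table is monotonic in the set of stages.

From now on, $g$ is a computable nondecreasing function with $g(n)\ge n$, and $B$ is a fixed *background* program, possibly empty.

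**Definition 12**

- (a) A clause $C$ is *$g$-head-bounded* if $|C|\le g(|c_0|)$, where $c_0$ is the call of its head. For a given interpreter, $\mathrm{HB}^m(g,B)$ is the class of all $M_p(B\cup P)$ such that $P$ consists of at most $m$ $g$-head-bounded clauses and $B\cup P$ terminates.
- (b) A clause is *stagewise $g$-bounded* if each of its stages satisfies $|X|\le g(|c_0|+|A_1|+\dots+|A_j|)$. The class $\mathrm{SB}^m(g,B)$ consists of all $M_p(B\cup P)$ such that $P$ has at most $m$ atom occurrences, its clauses are stagewise $g$-bounded, and $B\cup P$ terminates under tabling.

Condition (b) places no restriction on the positions where a clause receives data, namely the inputs of its head and the outputs of its body atoms. It restricts only the terms that the clause itself passes on.

**Theorem 13** *For every interpreter and all $g$, $B$ and $m>0$, the class $\mathrm{HB}^m(g,B)$ is in $\mathbf{TxtEx}_{\omega^m}$, and the learner converges to a total decision procedure.*

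*If $P$ is restricted to an r.e. family of programs satisfying Definition 12(a), the learner can instead converge to a correct program satisfying that definition.*

PROOF. Let $R$ be the set of $g$-head-bounded clauses, and let $\mathbf{Lang}(\Gamma)=M_p(B\cup\Gamma)$. The evaluator runs the interpreter on $B\cup\Gamma$.

If a requested call $c$ is an instance of $c_0$, then $|c_0|\le|c|$. So every relevant clause of $\Gamma$ has size at most $g(|c|)$. There are finitely many clauses of that size, and the evaluator answers the request by asking about each of them.

By Definition 11(a), this is an $m$-evaluator. By Definition 11(b), $\Gamma$ is terminating whenever $B\cup\Gamma$ terminates. Apply Theorem 8. ∎

**Theorem 14** *For all $g$, $B$ and $m>0$, the class $\mathrm{SB}^m(g,B)$ is in $\mathbf{TxtEx}_{\omega^m}$, and the learner converges to a total decision procedure.*

PROOF. This time the rules are stages. Let $R$ consist of all triples $(c_0;A_1,\dots,A_j;X)$ with $j<m$ in which $X$ is a call or an atom, every variable of $X$ occurs in $c_0,A_1,\dots,A_j$, and the inequality of Definition 12(b) holds.

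Tabling can be run with any finite set of such triples. Let $\mathbf{Lang}(\Gamma)$ consist of the atoms $A\in U$ that eventually enter the table when tabling starts from the call of $A$, using $\Gamma$ and the stages of $B$. This map is monotonic.

The evaluator performs that computation. A triple can contribute to a round only if $c_0,A_1,\dots,A_j$ all have instances in the current table. This bounds their sizes, and hence the size of $X$. So finitely many questions suffice for each round. When a round adds nothing, the answer is correct.

Let $P$ be as in Definition 12(b), and let $\Gamma$ be its set of stages. Then $\mathrm{card}(\Gamma)\le m$ and $\mathbf{Lang}(\Gamma)=M_p(B\cup P)$. Subsets of $\Gamma$ produce smaller tables, so $\Gamma$ is terminating. Apply Theorem 8(a). ∎

We next drop termination.

**Theorem 15** *Let $P$ range over all programs with at most $m$ $g$-head-bounded clauses. Each of the following classes is identifiable from texts with bound $\omega^m$, using co-r.e. conjectures:*

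- *(a) the sets of atoms in $U$ on which Prolog does not finitely fail for $B\cup P$;*
- *(b) provided all argument positions are inputs, the restrictions to $U$ of the greatest fixed points of the immediate consequence operators of the programs $B\cup P$.*

PROOF. Both semantics are monotonic in $P$. Requests are answered as in Theorem 13. By Theorem 10, it remains to give evaluators that reject exactly the nonmembers and otherwise diverge.

For (a), build the SLD-tree, and reject if it is finite and has no success.

For (b), say that no atom fails at depth $0$. Say that $A$ fails at depth $n+1$ if every ground clause instance with head $A$ has a body atom failing at depth $n$. An atom is the head of finitely many such instances, so failure at a given depth can be tested with finitely many requests. Reject $A$ when it is found to fail at some depth.

By induction, no member of a fixed point fails at any depth. Conversely, suppose that $A$ never fails. Failure persists at greater depths, so one of the finitely many instances with head $A$ has no body atom that ever fails. The atoms that never fail thus form a post-fixed point, and so lie in the greatest fixed point. ∎

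We turn to the extent of the classes in Definition 12. For the rest of the paper, $\Sigma$ contains a constant $0$, a unary symbol $s$ and a binary symbol.

We recall two definitions in the form used in [JS02]. A clause is *linear* if, under every substitution, no body atom is larger than the head.

The *parametric size* $\|\mathbf t\|$ of a tuple of terms is the linear expression in which each occurrence of a variable $x$ contributes $x$, the empty list contributes $0$, and each other function symbol contributes $1$. Choose a subset of the input positions of each predicate. Let $\mathrm{LI}(A)$ state that the chosen inputs of $A$ have parametric size at least that of its outputs. A program, not assumed to be well-moded, is *linearly-moded* if for some such choice each clause satisfies the following, with variables ranging over $N$:

- (i) $\mathrm{LI}(A_1),\dots,\mathrm{LI}(A_j)$ imply $\|\mathbf s_{j+1}\|\le\|\mathbf s_0\|$, for each $j<k$;
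- (ii) $\mathrm{LI}(A_1),\dots,\mathrm{LI}(A_k)$ imply $\mathrm{LI}(A_0)$.

**Proposition 16** *For a suitable $g$, depending only on the signature, the following hold under tabling.*

- *(a) If all positions are inputs and $P$ is linear with at most $m$ clauses, then $M_p(P)\in\mathrm{HB}^m(g,\emptyset)$.*
- *(b) If $P$ is linearly-moded with at most $m$ clauses, each having at most $k$ body atoms, then $M_p(P)\in\mathrm{SB}^{m(k+1)}(g,\emptyset)$.*

PROOF. (a) A linear clause has no local variables, and its body atoms are no larger than its head. After repeated body atoms are deleted, its size is computably bounded in the size of its head. Calls never grow during tabling, so the table is finite.

(b) By (ii) and induction on proofs, every atom of $M(P)$ satisfies its inequality. Delete the clauses that have no ground instance with a true body. This preserves $M(P)$.

Consider a stage of a remaining clause. The inequalities $\mathrm{LI}(A_1),\dots,\mathrm{LI}(A_j)$ have a solution. At every solution, the arguments of $X$ have parametric size at most $2\|\mathbf s_0\|$. So each variable of $X$ occurs in $c_0,A_1,\dots,A_j$, for otherwise its value could be raised freely. By induction on $j$, the clause is well-moded.

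Evaluating at one solution bounds the number of function symbols in $X$ other than the empty list. Since arities are bounded, it also bounds $|X|$. Solvability of linear inequalities over $N$ is decidable. There are finitely many prefixes $c_0,A_1,\dots,A_j$ of each size, and finitely many choices of input positions. Taking maxima gives a computable $g$.

Finally, by (i), no call in the table exceeds the first call in parametric size. Every atom in the table has its call there and satisfies its inequality. So the table is finite. ∎

In the remaining constructions, $p$ has a single argument, which is an input, and $\Pi$ contains the finitely many auxiliary predicates that are used. We identify $n$ with the numeral $s^n(0)$. Termination statements hold for both Prolog and tabling.

A partial computable function $f$ will be used as a predicate $f(\mathbf x;y)$. Its clauses first check that the inputs are numerals. They then simulate a register machine, with one predicate for each instruction and one input position for each register. These clauses are well-moded. A call in the domain of $f$ is evaluated in finitely many steps and has the single answer $f(\mathbf x)$. A call with a nonnumeral input fails finitely.

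**Proposition 17** *There is a constant $c$ such that, if $m\ge c$ and $g(n)\ge n+c$, no uniformly decidable family includes $\mathrm{HB}^m(g,\emptyset)$ or $\mathrm{SB}^m(g,\emptyset)$.*

PROOF. Let $\mathit{fst}(\langle e,y\rangle)=e$ and $\mathit{univ}(\langle e,y\rangle)=\varphi_e(y)$. Take the clauses for these functions, together with
$$p(x)\leftarrow \mathit{fst}(x;u),\ q(u),\ \mathit{univ}(x;1).$$
If $\varphi_e$ is total, adding the fact $q(e)$ gives a terminating program for $\{p(\langle e,y\rangle)\mid\varphi_e(y)=1\}$. For a suitable $c$, all these languages belong to both classes.

Given a uniformly decidable family $L_0,L_1,\dots$, choose a total $\varphi_d$ such that $\varphi_d(\langle e,i\rangle)=1$ exactly when $p(\langle e,\langle e,i\rangle\rangle)\notin L_i$. The language obtained from $q(d)$ differs from $L_i$ at $p(\langle d,\langle d,i\rangle\rangle)$. ∎

## 5 Lower bounds

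### 5.1 Positive data

The next theorem transfers to terms the lower bound of [JS97] for unions of pattern languages. Its proof does not use computability of the learner.

**Theorem 18** *For $m>0$ and $\alpha<\omega^m$, neither $\mathrm{HB}^m(g,\emptyset)$ nor $\mathrm{SB}^m(g,\emptyset)$ is in $\mathbf{TxtEx}_\alpha$.*

PROOF. Code tuples $[t_1,\dots,t_m]$ with the binary function symbol. Let $h(t)$ be the number of leading symbols $s$ in $t$. For $a\in N^m$, put
$$L_a=\{p([t_1,\dots,t_m])\mid (h(t_1),\dots,h(t_m))\ge a\},$$
where the order is lexicographic. This language is defined by $m$ facts: the fact $p([s^{a_1}(x_1),\dots,s^{a_m}(x_m)])$ and, for $1\le d<m$, the fact
$$p([s^{a_1}(x_1),\dots,s^{a_{d-1}}(x_{d-1}),\ s^{a_d+1}(x_d),\ x_{d+1},\dots,x_m]).$$
So $L_a$ lies in both classes. Also, $b<a$ implies $L_a\subsetneq L_b$.

Suppose that $\mathbf M$, with counter $\mathbf F$, identifies every $L_a$. We show by induction on $a$ that $\mathbf F(\sigma)\ge a$ whenever $\mathrm{content}(\sigma)\subseteq L_a$ and $\mathbf M(\sigma)$ is correct for $L_a$. For each $b<a$, some extension $\tau$ of $\sigma$ within $L_b$ makes $\mathbf M$ correct for $L_b$. Hence $\mathbf F(\sigma)>\mathbf F(\tau)\ge b$, which proves the claim.

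Such a $\sigma$ exists for every $a<\omega^m$. Therefore $\mathbf F(\Lambda)\ge\omega^m$. ∎

### 5.2 Positive and negative data

The learner of [JS02] attains $\omega\times m$ by refuting all candidates with $j$ rules before it turns to candidates with $j+1$ rules. A candidate that may diverge prevents this, since the learner cannot wait for its answer. We show that no computable learner avoids the difficulty.

**Theorem 19** *There is a background program $B$ such that, for all $g$, all $m>0$ and all $\alpha<\omega^m$, neither $\mathrm{HB}^m(g,B)$ nor $\mathrm{SB}^m(g,B)$ is in $\mathbf{InfEx}_\alpha$. This holds however conjectures are interpreted as languages.*

PROOF. Let $(\mathbf M_e,\mathbf F_e)$, $e\in N$, enumerate all pairs of partial computable functions on finite informant sequences. A *tag* is a pair $\tau=(e,a)$, where $a\in N^m$ for some $m>0$. Let the natural numbers code the pairs $(\tau,y)$, $y\in N$, bijectively. Let $U_\tau$ be the set of atoms $p(x)$ such that $x$ codes a pair with tag $\tau$.

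*The diagonalization.* For each tag $\tau=(e,a)$ with $a\in N^m$, run the following procedure. Any of its searches may last forever.

Put $C_0=\emptyset$. Search for an initial segment $\sigma_0$ of the canonical informant for $C_0$ on which $\mathbf M_e$ makes a conjecture. Then, for $i=0,1,\dots$, perform these steps.

1. Compute $b^i=\mathbf F_e(\sigma_i)$. Stop unless $b^i\in N^m$, $b^i\le a$ and, if $i>0$, $b^i<b^{i-1}$.
2. Let $z$ be the first element of $U_\tau-C_i$ not mentioned in $\sigma_i$. Put $D_i=C_i\cup\{z\}$, and *release* the pair $(b^i,D_i)$.
3. The canonical informants for $C_i$ and $D_i$ both begin with $\sigma_i$. Search along both for an extension $\sigma_{i+1}$ of $\sigma_i$ with $\mathbf M_e(\sigma_{i+1})\ne\mathbf M_e(\sigma_i)$. Let $C_{i+1}$ be the set, $C_i$ or $D_i$, whose informant supplied it.

Each $C_i$ is either empty or one of the sets released earlier.

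Suppose that $\mathbf M_e$, with counter $\mathbf F_e$ starting at $a$, identifies $\emptyset$ and all released sets. Then $\sigma_0$ is found. Step 3 always ends, because one conjecture cannot be correct for both $C_i$ and $D_i$. The test in step 1 always succeeds, because each step 3 forces a mind change. We obtain an infinite descending sequence of ordinals, which is impossible.

It thus suffices to find one $B$ such that, for every tag with $a\in N^m$, the empty set and all released sets belong to $\mathrm{HB}^m(g,B)$ and $\mathrm{SB}^m(g,B)$.

*The background program.* A *node* is a pair $(\tau,v)$, where $v$ is a finite sequence of numbers. Code nodes bijectively by numbers. For $\tau=(e,a)$ with $a\in N^m$, define the following partial computable functions.

- $\mathit{root}(x)=(\tau,\Lambda)$ if $x$ codes a pair with tag $\tau$.
- $\mathit{child}((\tau,v),j)=(\tau,vj)$.
- $\mathit{deg}((\tau,v))$ is $a_1+1$ if $v=\Lambda$, and is $0$ if $v$ has length at least $m$. If $v$ has length $d$ with $0<d<m$, wait for the first $b^i$ released for $\tau$ that begins with $v$, and return $b^i_{d+1}+1$.
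- $\mathit{acc}(x,(\tau,v))$ is $0$ unless $v$ has length $m$. In that case, wait until a pair $(v,D)$ is released for $\tau$. Return $1$ if $p(x)\in D$, and $0$ otherwise.

Let $B$ consist of the clauses for these functions and the clauses
$$
\begin{aligned}
p(x)&\leftarrow \mathit{root}(x;u),\ \mathit{go}(x,u)\\
\mathit{go}(x,u)&\leftarrow \mathit{acc}(x,u;1)\\
\mathit{go}(x,u)&\leftarrow \mathit{next}(u;u'),\ q(u'),\ \mathit{go}(x,u')\\
\mathit{next}(u;u')&\leftarrow \mathit{deg}(u;w),\ \mathit{less}(w;j),\ \mathit{child}(u,j;u')\\
\mathit{less}(s(w);w)&\leftarrow\\
\mathit{less}(s(w);j)&\leftarrow \mathit{less}(w;j).
\end{aligned}
$$
The predicate $q$ has no clauses in $B$. At a root, $\mathit{acc}$ is $0$ and $\mathit{deg}$ is defined. So, with $B$ alone, a query tests $q$ on finitely many nodes and fails. Hence $B$ terminates and $M_p(B)=\emptyset$.

*The target programs.* Let $(b^i,D_i)$ be released for $\tau$. For $0\le d\le m$, let $u_d$ be the node $(\tau,b^i_1\cdots b^i_d)$. Put
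$$P=\{q(u_1),\dots,q(u_m)\}.$$
These $m$ facts satisfy both size conditions. We verify that $B\cup P$ terminates and defines $D_i$.

A query outside $U_\tau$ fails finitely, as it did for $B$ alone. For a query $p(x)\in U_\tau$, the predicate $\mathit{go}$ can be called only on the nodes $u_0,\dots,u_m$. Both $\mathit{deg}$ and $\mathit{acc}$ are defined at these nodes, because $b^i$ is released. So the evaluation is finite.

Moreover, $\mathit{next}(u_d;u_{d+1})$ holds for each $d<m$. For $d=0$, this follows from $b^i_1\le a_1$. For $d>0$, consider the first released tuple beginning with $b^i_1\cdots b^i_d$. It is lexicographically at least $b^i$, so its entry in position $d+1$ is at least $b^i_{d+1}$.

Thus $u_m$ is reached. The query succeeds exactly when $\mathit{acc}(x,u_m)=1$, that is, when $p(x)\in D_i$. Since $D_i\subseteq U_\tau$, we have $M_p(B\cup P)=D_i$. ∎

Together with Theorems 13 and 14, this shows that for this $B$ the least mind change bound is exactly $\omega^m$, from texts and from informants alike.

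**Corollary 20** *There is a constant $c$ such that, if $g(n)\ge n+c$, $m>0$ and $\alpha<\omega^m$, then neither $\mathrm{HB}^{m+c}(g,\emptyset)$ nor $\mathrm{SB}^{m+c}(g,\emptyset)$ is in $\mathbf{InfEx}_\alpha$.*

PROOF. Let $c$ be the total size of $B$, and count the clauses of $B$ as part of the target program. ∎

The construction also explains why Theorem 14 counts atoms. In the proof above, $P$ can be replaced by the single stagewise $g$-bounded clause
$$p(x)\leftarrow \mathit{root}(x;u_0),\ \mathit{next}(u_0;u_1),\ \dots,\ \mathit{next}(u_{m-1};u_m),\ \mathit{acc}(x,u_m;1),$$
in which the $u_d$ are numerals. The same verification shows that tabling terminates and that $D_i$ is defined. So over this $B$, one clause with $m+3$ atoms already requires $\omega^m$.

### 5.3 The hypotheses cannot be omitted

Let $N_n=\{p(0),\dots,p(n)\}$. The union of these sets is defined by the terminating program with clauses $p(0)$ and $p(s(x))\leftarrow p(x)$. By Theorem 4, a class containing this union and infinitely many $N_n$ is not identifiable from texts.

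Define $\mathit{le}$ by the clauses $\mathit{le}(0,y)$ and $\mathit{le}(s(x),s(y))\leftarrow\mathit{le}(x,y)$, and define $\mathit{suc}$ by the fact $\mathit{suc}(x;s(x))$. Each row below then gives a program for $N_n$.

| Requirement omitted | Program for $N_n$ |
|---|---|
| bound on the number of clauses | $p(0),\ \dots,\ p(n)$ |
| termination | $p(n)$ and $p(x)\leftarrow p(s(x))$ |
| bound on inputs of body atoms | $p(x)\leftarrow\mathit{le}(x,n)$ |
| bound on outputs of heads | $\mathit{big}(;n)$ and $p(x)\leftarrow\mathit{big}(;y),\mathit{le}(x,y)$ |
| bound on body length | $p(x)\leftarrow\mathit{suc}(0;y_1),\dots,\mathit{suc}(y_{n-1};y_n),\mathit{le}(x,y_n)$ |

One might still hope to weaken termination. Call a program *decisive* if, for every $A\in U$, the Prolog tree of $A$ contains a success or is finite. The set $M_p$ of a decisive program is decidable, and it coincides with the set in Theorem 15(a). So decisive programs with at most $m$ head-bounded clauses are learnable from texts with co-r.e. conjectures. Ordinary conjectures do not suffice.

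**Proposition 21** *There is a background program $B$ for which the following class is not identifiable from informants by any computable learner conjecturing r.e. indices: the sets $M_p(B\cup P)$, where $P$ consists of two ground facts without outputs and $B\cup P$ is decisive.*

PROOF. Let $\mathit{app}(t,x)=\varphi_t(x)$. Let $\mathit{alive}(\langle e,y\rangle,t)$ be $0$ if $y$ enters $W_e$ within $t$ steps, and $1$ otherwise. Let $B$ contain the clauses for these functions and for $\mathit{fst}$, together with
$$
\begin{aligned}
p(x)&\leftarrow\mathit{fst}(x;u),\ q(u),\ \mathit{run}(x,0)\\
\mathit{run}(x,t)&\leftarrow r(t),\ \mathit{app}(t,x;1)\\
\mathit{run}(x,t)&\leftarrow\mathit{alive}(x,t;1),\ \mathit{run}(x,s(t)).
\end{aligned}
$$
Put $L_e=\{p(\langle e,y\rangle)\mid y\notin W_e\}$. Suppose that $W_e$ is decidable. Let $\varphi_{t_0}$ be the characteristic function of $\{x\mid p(x)\in L_e\}$, and take $P=\{q(e),r(t_0)\}$.

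A query in $L_e$ reaches $\mathit{run}(x,t_0)$ and succeeds. For a query $p(\langle e,y\rangle)$ with $y\in W_e$, the recursion stops and every use of the second clause fails finitely. All other queries fail at $\mathit{fst}$ or $q$. So $B\cup P$ is decisive and defines $L_e$.

Given a learner $\mathbf M$, use the recursion theorem to obtain an $e$ for which $W_e$ is enumerated as follows. Let $L$ denote the approximation to $L_e$ given by the part of $W_e$ enumerated so far. Maintain an initial segment $\sigma$ of the canonical informant for $L$, starting with $\Lambda$.

In each phase, search along that informant for an extension $\sigma'$ of $\sigma$ with $\mathbf M(\sigma')\ne\mathbf M(\sigma)$. Meanwhile, enumerate the set conjectured on $\sigma$, treating "?" as the empty set. If this first yields some $p(\langle e,y\rangle)\in L$ not mentioned in $\sigma$, put $y$ into $W_e$ and restart the search for $\sigma'$ with the new $L$. Do this at most once per phase. When $\sigma'$ is found, replace $\sigma$ by $\sigma'$ and begin the next phase.

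If every phase ends, the segments $\sigma$ form a computable informant for $L_e$. Then $W_e$ is decidable, and $\mathbf M$ changes its mind infinitely often.

If some phase does not end, then $W_e$ is finite and $\mathbf M$ converges to $\mathbf M(\sigma)$. That conjecture either contains an element removed from $L$, or misses infinitely many elements of $L_e$. In both cases $\mathbf M$ fails on a member of the class. ∎

## 6 Some Final Remarks

The lower bound of Theorem 19 is due to computability alone. The next proposition shows this, using the device that [JS02] applies when equivalence of systems is decidable.

**Proposition 22** *In the setting of Theorem 8(a), a noncomputable learner identifies the same class from informants with at most $m$ mind changes.*

PROOF. Given a finite part of an informant for a language in the class, let $Z$ be the set of terminating systems consistent with it that have the least possible cardinality $j$. Then $j\le m$.

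The set $Z$ is finite. To see this, grow a tree from $\emptyset$. If a node $\Delta$ with fewer than $m$ rules rejects a positive datum, choose one such datum $x$, and give $\Delta$ the children $\Delta\cup\{r\}$ for $r\in Q(\Delta,x)$. This tree is finite. As in Lemma 7(a), each $\Gamma\in Z$ includes a node that rejects no positive datum. That node is terminating and consistent with the data, so by minimality it equals $\Gamma$.

Whenever all members of $Z$ define the same language, conjecture its least index. Otherwise repeat the previous output. The number $j$ never decreases, and while it is constant $Z$ only shrinks. So at most one new conjecture is made for each of the $m+1$ values of $j$. In the limit, $Z$ contains only systems for the target. ∎

For the classes of Theorem 19, the cost of learning from informants thus rises from at most $m$ to exactly $\omega^m$ when the learner is required to be computable.

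Two questions remain. First, Theorem 13 produces a program of the original length only for r.e. families of terminating programs. We do not know whether a learner for the whole of $\mathrm{HB}^m(g,\emptyset)$ can always converge to such a program. Second, Corollary 20 determines the exponent for informants, in the absence of a background program, only up to an additive constant. Its exact value is open.
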